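# CONVERGENCE OF REPEATED CONDITION ESTIMATION IN RANK REVEALING TWO-SIDED ORTHOGONAL DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fierro and Bunch refine a URV or ULV decomposition by running the same condition estimator again after each sweep of plane rotations. The estimator takes no start vector and the rotations preserve the singular values, so it is not evident why this should help. We analyze the process in exact arithmetic for the Cline–Conn–Van Loan estimator with two triangular solves. The last diagonal entry always converges in modulus to a singular value. Once it is at most $\frac45\sigma_{n-2}$, the column above it is reduced to relative size $\varepsilon$ within $O(\log^2(1/\varepsilon))$ passes, however close $\sigma_{n-1}$ is to $\sigma_n$. Under the same hypothesis inverse iteration can need order $1/\varepsilon$ steps. If $\sigma_n\le\frac45\sigma_{n-2}$ and the entry is below $\sigma_{n-1}$, the cost of an accurate null vector depends only logarithmically on the gap, and a logarithm is necessary. The acceleration occurs because the rotations store earlier estimates where the estimator looks for candidates. It can be lost if another orthogonal transformation is used, or if three singular values are close.

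## 1. Introduction

The numerical nullspace of a matrix is needed in total least squares and in signal processing. When the singular value decomposition (SVD) is too costly, Stewart's URV and ULV decompositions [15, 16] can take its place. A URV decomposition of $A\in\Re^{m\times n}$, $m\ge n$, with numerical rank $k$ has the form

$$A=U\begin{bmatrix}R_k&F\\0&G\end{bmatrix}V^T,$$

where $U$ and $V$ have orthonormal columns and the middle factor is upper triangular. Fierro and Bunch [6] proved that, when $\sigma_{\min}(R_k)>\|G\|$, the angle between the numerical nullspace and the span of the last $n-k$ columns of $V$ satisfies

$$\sin\theta_{URV}\le\frac{\|F\|\,\sigma_{\min}(R_k)}{\sigma_{\min}^2(R_k)-\|G\|^2}.$$

Stewart's algorithm builds $F$ one column at a time. A condition estimator supplies an approximate null vector, plane rotations move it to the last position, and triangular form is restored. If the new column is too large, the adaptive algorithm of [6, §3.1] repeats this pass on the rotated matrix. The estimator is that of Cline, Conn and Van Loan (CCVL) [3]. The strategy is supported in [6] by experiments, with the caution that a poor gap can slow it down, as it does inverse iteration. We ask whether repeated estimation converges, and how much a poor gap really costs.

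Other refinement schemes are well understood. Refinement by left and right iterations is analyzed in [2, 12, 19], and inverse iteration is used in [18]. Their rates are governed by the ratio of the two singular values to be separated. Condition estimators have been studied as procedures that are applied once [1, 5, 8]. We know of no analysis of their repetition.

The closest results concern eigenvalue and fixed point iterations that deliberately reuse an earlier iterate, as LOBPCG does [9]. Nigam and Pollock [13] prove fast convergence of an extrapolated power method when the start vector lies in the span of the two leading eigenvectors. Garner, Lerman and Zhang [7] bound the rate of windowed Anderson acceleration in terms of the extreme eigenvalues; see also [11]. These results do not apply here, since the estimator chooses its own search direction and may ignore the earlier iterate altogether. The Lanczos method and simultaneous iteration also cope with one close eigenvalue [14], and we do not claim to improve on them.

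Our objectives are (i) to prove that repeated estimation always drives the off-diagonal column to zero, (ii) to show that its worst case is exponentially better than that of inverse iteration once the estimate is separated from the *third* smallest singular value, and (iii) to identify the features of the algorithm and of the spectrum on which this depends.

In §2 we define the process and prove convergence. The main bounds are in §3. Lower bounds and comparisons are given in §4, and conclusions in §5.

Throughout, arithmetic is exact, $\|\cdot\|$ is the 2-norm, and $e_j$ is a coordinate vector. The matrix $R=(r_{ij})$ is nonsingular and upper triangular of order $n\ge3$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. We write

$$\eta=\sigma_n/\sigma_{n-1},\qquad \gamma=1-\eta^2.$$

All constants, including those in $O(\cdot)$, are absolute. In particular they do not depend on $n$ or $\|R\|$. The ULV case follows by transposition.

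## 2. The Refinement Process

### 2.1. The Estimator and the Rotations

Choose weights with $0\le\omega_i\le1/|r_{ii}|$. For $d\in\Re^j$ put

$$J_j(d)=\|y\|^2+\sum_{i>j}\omega_i^2\big(R(1{:}j,i)^Ty\big)^2,\qquad y=R(1{:}j,1{:}j)^{-T}d.$$

The CCVL estimator starts from $d^{(1)}=1$. For $j=2,\dots,n$ it takes $d^{(j)}$ to be a unit vector maximizing $J_j$ in the plane spanned by $(d^{(j-1)},0)$ and $e_j$. Zero weights give Bischof's incremental estimator [1]. Ties may be broken arbitrarily, and the weights may vary from pass to pass within the stated range.

**One pass of repeated condition estimation**

*Step 1.* Compute $d=d^{(n)}$.

*Step 2.* Let $v$ be the normalization of $R^{-1}R^{-T}d$.

*Step 3.* Find $Q=Q_1\cdots Q_{n-1}$ with $Q^Tv=\pm e_n$. Here $Q_j$ is a rotation in the $(j,j+1)$ plane that annihilates the $j$th component, and $Q_j=I$ if that component is already zero.

*Step 4.* Replace $R$ by the upper triangular matrix $P^TRQ$, where $P$ is a product of rotations.

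A pass costs $O(n^2)$ operations. The variant of the estimator is not spelled out in [6]. Our statements concern the one above, in which a second solve follows as in LINPACK [4].

Let $R_t=U_t^TRV_t$ be the matrix after $t$ passes, and put

$$r_t=|R_t(n,n)|,\qquad f_t=R_t(1{:}n-1,n),\qquad v_t=V_te_n,\qquad q_t=V_te_{n-1}.$$

Let $d_t=V_td$, where $d$ is the vector computed from $R_t$ in Step 1. We follow these vectors by means of the fixed matrix

$$B=\sigma_n^2(R^TR)^{-1}.$$

It has eigenvalues $\beta_j=(\sigma_n/\sigma_{n+1-j})^2$ and orthonormal eigenvectors $x_j$. Thus $\beta_1=1$ and $\beta_2=1-\gamma$. Write $\rho(x)=x^TBx/x^Tx$ and $\rho_t=\rho(v_t)$. When $\gamma>0$, let $\theta_t$ be the acute angle between $v_t$ and $x_1$. This is $\theta_{URV}$ for $k=n-1$.

**LEMMA 2.1.** *We have $\rho_t=\sigma_n^2/r_t^2$, and $v_{t+1}$ is parallel to $Bd_t$. There is a unit vector $z_t\perp v_t$ such that $d_t$ maximizes $\rho$ on $\mathrm{span}(v_t,z_t)$ and*

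$$\rho(z_t)\ge\rho(q_t)-(q_t^TBv_t)^2/\rho_t. \tag{1}$$

*Proof:* The first two claims follow from $V_t^TBV_t=\sigma_n^2R_t^{-1}R_t^{-T}$. Put $z=(d^{(n-1)},0)$ and $z_t=V_tz$. Since $J_n(d)=\|R_t^{-T}d\|^2$, the vector $d_t$ has the maximizing property. The bound on $\omega_n$ gives

$$\|R_t^{-T}z\|^2\ge J_{n-1}(d^{(n-1)})\ge J_{n-1}(e_{n-1})\ge R_t(n-1,n-1)^{-2}.$$

The trailing $2\times2$ block of $V_t^TBV_t$ has determinant $\sigma_n^4r_t^{-2}R_t(n-1,n-1)^{-2}$. Hence the right side of (1) equals $\sigma_n^2R_t(n-1,n-1)^{-2}$, and (1) follows. ∎

By (1), the estimator's direction is nearly as good as $q_t$ or better, in the sense of the Rayleigh quotient. The next lemma identifies $q_t$. It is an elementary property of Hessenberg matrices, and the same mechanism produces Lanczos–Ritz values in the reduction to semiseparable form [17].

**LEMMA 2.2. (Memory of the Rotations)** *For $j<n$, the last $j$ columns of $V_t$ lie in the span of the last $j+1$ columns of $V_{t+1}$. In particular, if $v_t$ and $v_{t+1}$ are independent, then $q_{t+1}$ lies in their span.*

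*Proof:* The matrix $Q$ is upper Hessenberg, so $Q^Te_i\in\mathrm{span}(e_{i-1},\dots,e_n)$ for $i\ge2$. Now use $V_te_i=V_{t+1}Q^Te_i$. ∎

### 2.2. Convergence for Every Matrix

**THEOREM 2.3.** *For every $t\ge0$,*

$$\|f_{t+1}\|^2+r_{t+1}^2\le r_t^2. \tag{2}$$

*Consequently $f_t\to0$ and $r_t$ converges monotonically to a singular value of $R$. If $r_0<\sigma_{n-1}$, the limit is $\sigma_n$.*

*Proof:* Let $y=R_t^{-T}d$. The vector $e_n$ competes in the last stage of the estimator, so $\|y\|\ge1/r_t$. Also $\|y\|^2=d^TR_t^{-1}y\le\|R_t^{-1}y\|$. The last column of $R_{t+1}$ therefore has norm

$$\|R_tv\|=\|y\|/\|R_t^{-1}y\|\le1/\|y\|\le r_t.$$

This is (2), and summation shows that $f_t\to0$. Setting $f_t$ to zero makes $r_t$ a singular value, so $r_t$ is within $\|f_t\|$ of a singular value of $R$. The remaining claims follow. ∎

The process also inherits the classical estimate for inverse iteration (see, e.g., [10]).

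**LEMMA 2.4.** *If $\beta_{j+1}<\rho_t$ and $\rho_{t+1}\le\beta_j$, then*

$$\frac{\beta_j-\rho_{t+1}}{\rho_{t+1}-\beta_{j+1}}\le\Big(\frac{\beta_{j+1}}{\beta_j}\Big)^2\frac{\beta_j-\rho_t}{\rho_t-\beta_{j+1}}.$$

*Proof:* Checking each eigenvalue gives

$$(\beta_jI-B)B^2\preceq\beta_{j+1}^2(\beta_jI-B),\qquad (B-\beta_{j+1}I)B^2\succeq\beta_j^2(B-\beta_{j+1}I).$$

Evaluate both quadratic forms at $d_t$, divide, and use $\rho(d_t)\ge\rho_t$. ∎

When $r_t<\sigma_{n-1}$ we measure the error by

$$\Phi_t=\frac{1-\rho_t}{\rho_t-\beta_2}=\frac1{\eta^2}\,\frac{r_t^2-\sigma_n^2}{\sigma_{n-1}^2-r_t^2}.$$

The inequality $1-\rho_t\ge\gamma\sin^2\theta_t$ and Lemma 2.4 give

$$\tan^2\theta_t\le\Phi_t,\qquad\Phi_{t+1}\le(1-\gamma)^2\Phi_t. \tag{3}$$

This bound allows order $1/\gamma$ passes for each digit.

## 3. Convergence Bounds

### 3.1. Bounds for the Subspace Angle

Our main result replaces $1/\gamma$ by its logarithm.

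**THEOREM 3.1. (Logarithmic Dependence on the Gap)** *There is a constant $C$ with the following property. Suppose that $\sigma_n\le\frac45\sigma_{n-2}$ and $r_0<\sigma_{n-1}$, and let $0<\varepsilon\le\frac12$. Then $\tan\theta_t\le\varepsilon$ whenever*

$$t\ge C\,\log\frac2\gamma\;\log\frac{1+\Phi_0}{\varepsilon}.$$

The proof limits how long the process can stagnate. During stagnation a certain positive sequence is confined to a range of ratio $1/\gamma$. It also satisfies a convexity inequality, which forces exponential growth either forward or backward in time.

*Proof:* Let $c\le1/50$ be a small positive constant, to be fixed at the end. Constants in $O(\cdot)$ do not depend on $c$. Put

$$\ell=\lceil21\log(1/\gamma)\rceil,\qquad T=2\ell+1.$$

We prove that

$$\Phi_T\le\Phi_0/(1+c). \tag{4}$$

Every $R_t$ satisfies the hypotheses, so (4) may be applied repeatedly, and the theorem then follows from (3).

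If $\gamma>c$ or $\Phi_0=0$, then (4) follows from (3). Assume therefore that $\gamma\le c$, that $\Phi_0>0$, and that (4) fails.

Put $N=I-B$ and $b=16/25$. Let $\Pi$ be the orthogonal projector onto $\mathrm{span}(x_3,\dots,x_n)$. On its range we have $0\preceq B\preceq bI$, and there we use the inner product and norm

$$\langle w,w'\rangle=w^TNw',\qquad|w|^2=\langle w,w\rangle.$$

Note that $(1-b)\|w\|^2\le|w|^2\le\|w\|^2$. In the complementary plane write

$$u(\psi)=x_1\cos\psi+x_2\sin\psi,\qquad u'(\psi)=-x_1\sin\psi+x_2\cos\psi.$$

*(a) Consequences of stagnation.* Put $\nu_t=1-\rho_t$ and $\mu_t=1-\rho(d_t)$, so that $\nu_{t+1}\le\mu_t\le\nu_t<\gamma$. Define

$$g=\sqrt{\nu_0(\gamma-\nu_0)}.$$

Then $0<g\le\gamma/2$ and $g^2/\gamma\le\min(\nu_0,\gamma-\nu_0)$. Let $\Delta=\nu_0-\nu_T$. Since $\Phi_t=\nu_t/(\gamma-\nu_t)$, the failure of (4) implies

$$1+c>\frac{\Phi_0}{\Phi_T}\ge\Big(1+\frac\Delta{\nu_0}\Big)\Big(1+\frac\Delta{\gamma-\nu_0}\Big)\ge1+\frac{\gamma\Delta}{g^2}.$$

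Thus $\Delta\le cg^2/\gamma$.

For $0\le t<T$ let $M_j=d_t^TB^jd_t$. By the Cauchy–Schwarz inequality and $M_1\le1$,

$$\Delta\ge\frac{M_3}{M_2}-M_1\ge\frac{M_2}{M_1}-M_1\ge\|Bd_t-M_1d_t\|^2\ge\tfrac19\|\Pi d_t\|^2.$$

The last step uses $M_1-b\ge1-c-b>\frac13$. We may therefore rescale $d_t$ and $v_{t+1}$, keeping their names, so that

$$d_t=u(\psi_t)+w_t,\qquad v_{t+1}=\kappa_tBd_t=u(\chi_{t+1})+\kappa_tBw_t.$$

Here $w_t=\Pi d_t$ and $\kappa_t=1/\|Bu(\psi_t)\|=1+O(c)$. Choose signs and angles successively so that $|\psi_t-\chi_{t+1}|\le\pi/2$ and, for $t\ge1$, $|\chi_t-\psi_t|\le\pi/2$. We have

$$\|w_t\|^2=O(cg^2/\gamma). \tag{5}$$

In particular $\|w_t\|^2=O(cg)$ and $\|w_t\|=O(\sqrt{c\gamma})=O(c)$.

The identity $\mu_t(1+\|w_t\|^2)=\gamma\sin^2\psi_t+|w_t|^2$ gives

$$\gamma\sin^2\psi_t=\nu_0+O(cg^2/\gamma),\qquad\gamma\cos^2\psi_t=\gamma-\nu_0+O(cg^2/\gamma).$$

Hence $g_t=\gamma\sin\psi_t\cos\psi_t$ satisfies $|g_t|=(1+O(c))g$.

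The sequence that we study is

$$h_t=|w_t|^2+\frac{g^2}{1-b}.$$

By (5) and $\gamma\le c$,

$$g^2\le h_t=O(cg^2/\gamma),\qquad0\le t<T. \tag{6}$$

*(b) The optimality condition.* Since $u'(\psi_t)^TNu(\psi_t)=g_t$, there is a scalar $\lambda_t$ such that

$$(N-\mu_tI)d_t=g_tu'(\psi_t)-\lambda_tu(\psi_t)+(N-\mu_tI)w_t.$$

By the maximizing property in Lemma 2.1, this vector is orthogonal to every $a\in\mathrm{span}(v_t,z_t)$. That is,

$$g_t\,a^Tu'(\psi_t)=\lambda_t\,a^Tu(\psi_t)-(\Pi a)^T(N-\mu_tI)w_t. \tag{7}$$

Taking $a=d_t$ shows that $\lambda_t=(1+O(c))|w_t|^2$. For $1\le t<T$, taking $a=v_t$ gives

$$g_t\sin(\chi_t-\psi_t)=\lambda_t\cos(\chi_t-\psi_t)-\kappa_{t-1}(Bw_{t-1})^T(N-\mu_tI)w_t. \tag{8}$$

The right side is $O(cg)$. Consequently

$$\chi_t-\psi_t=O(c),\qquad1\le t<T. \tag{9}$$

For parts (c) and (d), fix $t$ with $1\le t\le T-2$ and put

$$\tau=\chi_t-\chi_{t+1},\qquad L=|B(w_t-w_{t-1})|,\qquad H=h_{t-1}+h_t+h_{t+1}.$$

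*(c) A lower bound for $|\tau|$.* Direct calculation gives $\sin(\psi_t-\chi_{t+1})=\kappa_tg_t$. Together with (8) and (9), this shows that $\tau=O(c)$ and

$$g_t\tau=g^2+|w_t|^2-\langle Bw_{t-1},w_t\rangle+O(cH). \tag{10}$$

For real $s,s'$ and $0\le\beta\le b$,

$$\beta ss'=\frac\beta2(s^2+s'^2)-\frac\beta2(s-s')^2\le\frac b2(s^2+s'^2)-\frac{\beta^2(s-s')^2}{2b}.$$

Applying this along each eigenvector of $B$ in the range of $\Pi$ yields

$$\langle Bw_{t-1},w_t\rangle\le\frac b2\big(|w_{t-1}|^2+|w_t|^2\big)-\frac{L^2}{2b}.$$

The right side of (10) is $O(H)$, and $|g_t|=(1+O(c))g$. By the definition of $h_t$ we conclude that

$$g|\tau|\ge\Big(1-\frac b2\Big)h_t-\frac b2h_{t-1}+\frac{L^2}{2b}-O(cH). \tag{11}$$

*(d) An upper bound for $|\tau|$.* We use the memory of the rotations to prove

$$g|\tau|\le L\sqrt{h_{t+1}}+O(\sqrt c\,H). \tag{12}$$

We may assume $\tau\ne0$, so that $v_t$ and $v_{t+1}$ are independent. Their difference $\delta=v_t-v_{t+1}$ satisfies

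$$\|\delta\|\ge(1-O(c))|\tau|,\qquad|\Pi\delta|\le L+O(c\sqrt H), \tag{13}$$

and

$$\delta^Tv_{t+1}=\cos\tau-1+(\Pi\delta)^T\Pi v_{t+1}=O(c\|\delta\|).$$

Let $\hat v=v_{t+1}/\|v_{t+1}\|$, $q=q_{t+1}$ and $z=z_{t+1}$. By Lemma 2.2, $\pm q$ is the normalization of $\delta-(\delta^T\hat v)\hat v$, a vector of length $(1+O(c))\|\delta\|$. We have $\|N^{1/2}\hat v\|\le\sqrt\gamma$ and $\|N^{1/2}\delta\|\le|\Pi\delta|+\sqrt\gamma\,\|\delta\|$. Therefore

$$\|N^{1/2}q\|\le(1+O(c))\frac{|\Pi\delta|}{|\tau|}+O(\sqrt\gamma).$$

Moreover $(q^TB\hat v)^2=(q^TN\hat v)^2\le\gamma$, so (1) gives $z^TNz\le q^TNq+2\gamma$. It follows that

$$|\Pi z|\le\|N^{1/2}z\|\le(1+O(c))\frac{|\Pi\delta|}{|\tau|}+O(\sqrt\gamma). \tag{14}$$

Next apply (7) at time $t+1$ with $a=z$, and put $\zeta=z^Tu'(\psi_{t+1})$. Since $|w_{t+1}|^2=O(\sqrt{\gamma H})$, we obtain

$$g|\zeta|\le(1+O(c))\,|\Pi z|\,|w_{t+1}|+O(\sqrt{\gamma H}). \tag{15}$$

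Because $z\perp v_{t+1}$, relations (5) and (9) give $z^Tu(\psi_{t+1})=O(c)$. As $z$ is a unit vector, $1-O(c)\le\zeta^2+|\Pi z|^2/(1-b)$. Multiply by $g^2$, take square roots, and use (15) and then (14):

$$\begin{aligned}(1-O(c))\,g&\le(1+O(c))\,|\Pi z|\sqrt{h_{t+1}}+O(\sqrt{\gamma H})\\&\le(1+O(c))\frac{|\Pi\delta|}{|\tau|}\sqrt{h_{t+1}}+O(\sqrt{\gamma H}).\end{aligned}$$

By (6) the last term is $O(\sqrt c\,g)$, and it may be moved to the left side. Now (12) follows from (13) and $L=O(\sqrt H)$.

*(e) Convexity.* Combine (11) and (12) with $L\sqrt{h_{t+1}}\le L^2/(2b)+bh_{t+1}/2$. The terms in $L$ cancel, and we are left with

$$\Big(1-\frac b2\Big)h_t\le\frac b2(h_{t-1}+h_{t+1})+O(\sqrt c\,H).$$

The ratio of the two coefficients is $(2-b)/b=17/8>2.1$. Fix $c$ so small that this inequality and (6) imply

$$h_{t-1}+h_{t+1}\ge2.1\,h_t\quad(1\le t\le2\ell-1),\qquad g^2\le h_t\le g^2/\gamma\quad(0\le t\le2\ell).$$

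One of $h_{\ell-1}$ and $h_{\ell+1}$ is at least $1.05h_\ell$. Continuing in that direction, each further term is at least $1.1$ times its predecessor. Thus

$$\max(h_0,h_{2\ell})\ge1.05^{\ell}g^2>g^2/\gamma,$$

since $21\log1.05>1$. This contradiction proves (4). ∎

The proof uses the estimator only through Lemma 2.1, so its first $n-2$ stages may be arbitrarily poor. The number $\frac45$ can be replaced by any fixed number below $\sqrt{2/3}$, with a different $C$, since part (e) needs only $(2-b)/b>2$.

### 3.2. Bounds Without a Condition on $\eta$

The adaptive algorithm of [6] stops refining when $f_t$ is small. Its cost can be bounded with no reference to $\sigma_{n-1}$.

**THEOREM 3.2. (Termination)** *Suppose that $r_0\le\frac45\sigma_{n-2}$, and let $0<\varepsilon\le\frac12$. Then $\|f_t\|\le\varepsilon r_t$ for some $t$ with $1\le t=O(\log^2(1/\varepsilon))$.*

*Proof:* We follow the process for as long as the test fails. By (2), a failure at time $t+1$ implies

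$$\rho_{t+1}>(1+\varepsilon^2)\rho_t. \tag{16}$$

With $b=16/25$, the hypothesis reads $\beta_3\le b\rho_0$. Suppose that $t\ge1$ and $\rho_{t+1}\le\beta_2$. Then $\beta_3\le b\beta_2$, and (16) and Lemma 2.4 with $j=2$ give

$$\varepsilon^2\le\frac{\beta_2-\rho_t}{\rho_t-\beta_3}\le\Big(\frac{\beta_3}{\beta_2}\Big)^{2t}\frac{16\beta_2}{9\beta_3}\le2b^{2t-1}.$$

Hence $\rho_t$ exceeds $\beta_2$ within $O(\log(1/\varepsilon))$ passes. One pass later, say at time $s$, we have $\rho_s>(1+\varepsilon^2)\beta_2$. It follows that $\gamma\ge\varepsilon^2/2$ and $\Phi_s\le1/(\varepsilon^2\beta_2)$. By (3), $\Phi_{s+1}\le\varepsilon^{-2}$.

Since $\sigma_n\le r_0$, the hypotheses of Theorem 3.1 hold for $R_{s+1}$. By (4), a further $O(\log^2(1/\varepsilon))$ passes give $\Phi_t\le\varepsilon^2$. Then $1/\rho_t\le1+\Phi_t\le1+\varepsilon^2$. Thus (16) would force $\rho_{t+1}>1$, and the test must succeed at time $t+1$. ∎

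In Stewart's algorithm the process is applied in turn to the leading blocks $R^i$ of orders $i=n,\dots,k+1$. A block is deflated when its first estimate $v^i$ satisfies $\|R^iv^i\|<tol$. As in [6], let $\phi_{URV}$ be the angle between the numerical range and its computed approximation.

**COROLLARY 3.3. (Cost of the Adaptive Algorithm)** *Let $A$ have full column rank, let $0<\varepsilon\le\frac12$, and suppose that the algorithm deflates down to order $k\ge2$.*

*(a) If each first estimate satisfies $\|R^iv^i\|\le\frac45\sigma_{i-2}(R^i)$, then $O((n-k)\log^2(1/\varepsilon))$ passes in all give $\|F\|\le\varepsilon\sqrt{n-k}\;tol$.*

*(b) If $k=n-1$, $\sigma_n\le\frac45\sigma_{n-2}$ and $tol\le\frac12(\sigma_{n-1}+\sigma_n)$, then $O(\log(2/\gamma)\log(1/\varepsilon))$ passes give $\tan\theta_{URV}\le\varepsilon$ and $\tan\phi_{URV}\le\eta\varepsilon$.*

*Proof:* After the first pass on $R^i$, its last diagonal entry is at most $\|R^iv^i\|$ in modulus. For (a), Theorem 3.2 reduces the column above that entry to norm at most $\varepsilon\,tol$. Later deflations only rotate this column.

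For (b), the bound on $tol$ gives $\Phi_1\le\eta^{-2}$. Hence $\Phi_2\le1$ by (3), and Theorem 3.1 applies to $R_2$. The last column of $U_t$ is parallel to $R^{-T}v_t$, so $\tan\phi_{URV}\le\eta\tan\theta_{URV}$. ∎

## 4. Lower Bounds and Other Refinement Schemes

The examples in this section hold for every admissible choice of weights. They use a decoupled diagonal entry that the estimator prefers to every other candidate until its last stage. Put

$$m_j=\frac1{r_{jj}^2}\Big(1+\sum_{i>j}\frac{r_{ji}^2}{r_{ii}^2}\Big),$$

so that $J_j(e_j)\le m_j$. Call $R$ *masked* if its first row vanishes off the diagonal and $m_j<m_1<m_n$ for $2\le j\le n-1$. This property is unaffected by sign changes of rows and columns. Let

$$D=\mathrm{diag}(0.6,\ 0.1I,\ K,\ 0.1I,\ 1),\qquad K=\begin{bmatrix}0.55&0.45\\0.45&0.55\end{bmatrix},$$

where the identity blocks have arbitrary orders, possibly zero.

**LEMMA 4.1.** *(a) If $R_t$ is masked, then $v_{t+1}$ is parallel to $Bv_t$, and the first column of $V_t$ is unchanged by the pass.*

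*(b) There is a constant $\delta_0>0$ such that $R$ is masked whenever its first row vanishes off the diagonal and $\|(R^TR)^{-1}-D\|\le\delta_0$.*

*Proof:* For (a), we have $J_j(se_1+s'e_j)=s^2m_1+s'^2J_j(e_j)$ for $j\ge2$. Hence $d^{(j)}=\pm e_1$ for $j<n$, and $d^{(n)}=\pm e_n$. The first component of $v$ is zero, so $Q_1=I$.

For (b), suppose first that $(R^TR)^{-1}=D$. Then $m_1=0.6$, $m_n=1$, and every other $m_j$ is $0.1$ or $0.55$. In general, $r_{jj}R(j,j{:}n)$ is the first row of the inverse of the trailing block of $(R^TR)^{-1}$ that begins at position $j$. Take the $r_{jj}$ positive. Since $0.1I\preceq D\preceq I$, a perturbation of norm $\delta_0$ changes each row of $R$ by $O(\delta_0)$. It therefore changes each $m_j$ by $O(\delta_0)$, uniformly in $n$. ∎

We specify an example by $B$ and an orthogonal matrix $V_0$, taking $R_0$ to be the Cholesky factor of $V_0^TB^{-1}V_0$. This is only a change of coordinates in §2.

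Suppose that $v_t$ lies in the span of $x_1$ and one other eigenvector, with eigenvalue $\beta<1$. The identity $1+\|f_t\|^2/r_t^2=(v_t^TB^{-1}v_t)(v_t^TBv_t)$ then gives

$$\frac{\|f_t\|}{r_t}=\frac{1-\beta}{\sqrt\beta}\sin\theta_t\cos\theta_t.$$

If $\beta=1-5\varepsilon$ and $\tan\theta_t=\frac12\beta^t$, then $\frac14\le\tan\theta_t\le\frac12$ for $t\le1/(10\varepsilon)$. Thus $\sin\theta_t\cos\theta_t\ge4/17$, and

$$\|f_t\|>\varepsilon r_t\qquad\text{for all }t\le1/(10\varepsilon). \tag{17}$$

### 4.1. Other Refinement Schemes

**THEOREM 4.2.** *For every sufficiently small $\varepsilon>0$ there is a $4\times4$ matrix satisfying the hypotheses of Theorems 3.1 and 3.2 on which (17) holds for each of the following schemes:*

*(a) inverse iteration started from the CCVL estimate;*

*(b) repeated condition estimation with $Q$ replaced by the single rotation in the plane of $v$ and $e_n$.*

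*Proof:* Let $B$ have eigenvalues $1,\ 1-\gamma,\ 0.6,\ 0.1$, with $\gamma=5\varepsilon$. Put

$$V(\psi)=\Big[x_3,\ \frac{u'(\psi)+x_4}{\sqrt2},\ \frac{u'(\psi)-x_4}{\sqrt2},\ u(\psi)\Big],$$

and take $V_0=V(\arctan\frac12)$. The hypotheses hold for small $\gamma$. For every $\psi$, the matrix $V(\psi)^TBV(\psi)$ is within $\gamma$ of $D$, so the corresponding triangular factor is masked.

The estimator therefore returns $d_0=\pm v_0$, and inverse iteration gives $\tan\theta_t=\frac12(1-\gamma)^t$. Scheme (b) replaces $V(\psi)$ by $V(\psi')$, where $\tan\psi'=(1-\gamma)\tan\psi$. It thus produces the same iterates. ∎

The acceleration therefore depends on the particular rotations in Step 3. It also depends on the freedom of the estimator to choose $d$ close to $e_n$. The original LINPACK estimator [4] does not have this freedom.

**THEOREM 4.3.** *Suppose that $R$ has distinct singular values, and that Step 1 is replaced by any rule producing a unit vector with entries $\pm1/\sqrt n$. Then $f_t$ does not tend to zero.*

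*Proof:* For a unit vector $v$, the product $(v^TB^{-1}v)(v^TBv)$ equals $1$ only when $v$ is an eigenvector. If $f_t\to0$, compactness shows that $v_t$ approaches the set $\{\pm x_j\}$. So does $d_t$, which is parallel to $B^{-1}v_{t+1}$. Then $|d_t^Tv_t|$ can accumulate only at $0$ and $1$, whereas it equals $1/\sqrt n$. ∎

### 4.2. Limits of Repeated Estimation

The hypothesis $r_0<\sigma_{n-1}$ cannot be omitted from Theorem 3.1. The matrix with $(R^TR)^{-1}=\mathrm{diag}(0.6,K,0.7)$ is masked and is a fixed point of the process. It has $\sigma_4\le\frac45\sigma_2$, but $r_t=\sigma_3>\sigma_4$ for all $t$.

The next result shows that some separation from $\sigma_{n-2}$ is needed in both Theorems 3.1 and 3.2.

**THEOREM 4.4. (The Third Singular Value)** *Prescribe positive singular values with $\sigma_{n-2}>\sigma_{n-1}>\sigma_n$, and an angle $\theta_0\in(0,\pi/2)$ such that*

$$\sin^2\theta_0+\beta_3\cos^2\theta_0<\beta_2<\cos^2\theta_0+\beta_3\sin^2\theta_0. \tag{18}$$

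*There is a matrix with these singular values for which $r_0<\sigma_{n-1}$ and*

$$\tan\theta_t=(\sigma_n/\sigma_{n-2})^{2t}\tan\theta_0,\qquad t\ge0.$$

*In particular, for $0<\varepsilon\le\frac1{10}$ there is a $3\times3$ matrix on which repeated estimation satisfies (17).*

*Proof:* Take $R=\mathrm{diag}(\sigma_{n-1},\sigma_1,\dots,\sigma_{n-3},S)$. Here $S$ is upper triangular of order two with singular values $\sigma_{n-2}$ and $\sigma_n$, and its right singular vector for $\sigma_n$ makes the angle $\theta_0$ with $e_2$. The three members of (18) equal $\sigma_n^2m_{n-1}$, $\sigma_n^2m_1$ and $\sigma_n^2m_n$. Hence $R$ is masked.

The pass is thus a step of inverse iteration, and only $Q_{n-1}$ acts. The form of $R$ is preserved up to signs, and (18) persists as the angle decreases. For the last claim take $\beta_3=1-5\varepsilon$, $\beta_2=1-\frac52\varepsilon$ and $\tan\theta_0=\frac12$. ∎

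Finally, neither $\log(1/\gamma)$ nor $\log(1/\varepsilon)$ can be removed from Theorem 3.1.

**THEOREM 4.5. (Lower Bound)** *There is a constant $c_1>0$ with the following property. For all sufficiently small $\gamma>0$ and all $0<\varepsilon\le\frac12$, some matrix with this value of $\gamma$ satisfies the hypotheses of Theorem 3.1, has $\Phi_0\le3$, and has*

$$\tan\theta_t>\varepsilon\qquad\text{for all }t\le c_1\Big(\log\frac1\gamma+\log\frac1\varepsilon\Big).$$

*Proof:* If $\varepsilon\le\gamma$, use Theorem 4.4 with $\beta_3=0.6$ and $\tan\theta_0=\sqrt\gamma$. Then $\Phi_0\le1$ and $\tan\theta_t\ge0.6^t\sqrt\varepsilon$, which suffices.

If $\varepsilon>\gamma$, it is enough to keep $\tan\theta_t>\frac12$ for a constant multiple of $\log(1/\gamma)$ passes. Put

$$\xi=\min(\delta_0/4,\ 0.01),\qquad p=\Big\lfloor\frac{\log(1/\gamma)}{4\log(2/\xi)}\Big\rfloor.$$

Let $x_1,\dots,x_4,y_1,\dots,y_p$ be an orthonormal basis of $\Re^{p+4}$. Let $B$ have eigenvalues $1,\ 1-\gamma,\ 0.6,\ 0.1$ on $x_1,\dots,x_4$, and let

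$$By_j=0.1y_j+\xi(y_{j-1}+y_{j+1}),\qquad y_0=y_{p+1}=0.$$

Write $u=u(\pi/4)$ and $a_\pm=(u'(\pi/4)\pm x_4)/\sqrt2$. Let $v_0$ be the normalization of $u+\sqrt{\gamma/8}\,N^{-1}y_1$, where $N=I-B$ is inverted on the span of the $y_j$. Then $1-\rho_0\le\frac34\gamma$, so $\Phi_0\le3$. Choose $V_0$ with first column $x_3$ and last three columns $a_+,a_-,v_0$.

We show by induction that $R_t$ is masked for $0\le t\le p$. Suppose this holds at all earlier times. By Lemma 4.1, $v_s$ is parallel to $B^sv_0$ for $s\le t$, and the first column of $V_t$ is $x_3$.

The vector $Nv_0$ is parallel to $y_1+2\sqrt\gamma\,x_2$. Define polynomials by

$$\pi_0=0,\qquad\pi_1=1,\qquad\pi_{j+1}(x)=\xi^{-1}(x-0.1)\pi_j(x)-\pi_{j-1}(x).$$

For $1\le j\le p$ we have $\deg\pi_j=j-1$, $\pi_j(B)y_1=y_j$ and $|\pi_j(1-\gamma)|\le(2/\xi)^{j-1}$. Hence $\mathcal K=\mathrm{span}(v_0,\dots,v_t)$ has the basis

$$v_0,\qquad y_j+2\sqrt\gamma\,\pi_j(1-\gamma)\,x_2\quad(1\le j\le t).$$

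By the choice of $p$, the matrix with these columns is within $O(\gamma^{1/4})$ of $[u,y_1,\dots,y_t]$.

By Lemma 2.2 and a count of dimensions, the last $t+1$, $t+2$ and $t+3$ columns of $V_t$ span $\mathcal K$, $\mathcal K+\mathrm{span}(a_-)$ and $\mathcal K+\mathrm{span}(a_-,a_+)$, respectively. Also $v_t=\pm u+O(\gamma^{1/4})$. Taking differences of the corresponding projectors, we see that $V_t$ is within $O(\gamma^{1/4})$ of an orthogonal matrix whose six consecutive column blocks span

$$\{x_3\},\quad\{y_{t+1},\dots,y_p\},\quad\{a_+\},\quad\{a_-\},\quad\{y_1,\dots,y_t\},\quad\{u\}.$$

After sign changes, $\|V_t^TBV_t-D\|\le2\xi+O(\gamma^{1/4})\le\delta_0$. The first column of $V_t$ is an eigenvector of $B$, so the first row of $R_t$ vanishes off the diagonal. By Lemma 4.1(b), $R_t$ is masked, and the induction is complete.

It follows that $\tan\theta_t\ge(1-\gamma)^t>\frac12$ for $t\le p$. ∎

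## 5. Conclusion

Repeated condition estimation is an iteration with memory. The adjacent rotations of Stewart's algorithm leave the previous estimate in the span of the last two columns of $V$, and the last two stages of the CCVL estimator take account of it. Once the last diagonal entry is at most $\frac45\sigma_{n-2}$ in modulus, the stopping test is met within $O(\log^2(1/\varepsilon))$ passes for every value of $\eta$ (Theorem 3.2). Inverse iteration can require order $1/\varepsilon$ steps on such matrices (Theorem 4.2). Repeated estimation can be equally slow when three singular values are close (Theorem 4.4). In the worst case, then, the process overcomes one close neighbor of $\sigma_n$ and no more.

We have not determined whether the product of logarithms in Theorem 3.1 can be replaced by the sum in Theorem 4.5. Nor do we know whether the logarithmic bound holds for a fixed ratio $\sigma_n/\sigma_{n-2}$ in $[\sqrt{2/3},1)$. The constants have not been evaluated, and rounding errors have not been considered.
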